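\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tcon}{t_{\mathrm{con}}}
\newcommand{\tavg}{t_{\mathrm{avg}}}
\newcommand{\nn}[2]{\lVert #1\rVert_{[#2]}}

\begin{document}

\title{How Much Does Mobility Accelerate Learning?\\ Relaxation Time Plus Contact Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical federated learning (HFL), vehicles carry models from one edge server to another and so do part of the work of the cloud. We determine how fast they do it. Let $M$ vehicles follow independent stationary copies of a Markov chain and average whenever they share a server. We prove that the averaging time equals, up to universal constants, $T=\trel+\tcon$, the relaxation time of one vehicle plus its median time to a first contact. This holds for every finite ergodic chain, reversible or not, and every $M\ge2$, with no logarithmic factor. We also prove that plain averaging is exactly optimal, at every round, among all protocols that conserve the sum at each server, so momentum and Chebyshev filtering gain nothing. As a consequence, nonconvex HFL obeys the guarantee it would have if the cloud aggregated every $T$ rounds. For reversible mobility and a fixed condition number, the optimal round complexity of cloud-free strongly convex learning by fixed-coefficient first-order methods is $\Theta(T\log(1/\varepsilon))$ once $T\ge6$. Finally, if vehicles have hidden states such as a heading, aggregating in every round can be quadratically slower, and pausing the aggregation removes this loss.
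\end{abstract}

\begin{IEEEkeywords}
Hierarchical federated learning, mobility, gossip algorithms, Markov chains, lower bounds
\end{IEEEkeywords}

\section{Introduction}

Federated learning lets vehicles train a common model without uploading their data. In its hierarchical form \cite{liu}, edge servers frequently average the models of nearby vehicles, and a cloud server occasionally averages all models. The cloud step is the expensive one. In a static network it is also indispensable, because nothing else connects different edge servers.

Mobility supplies a second connection. Chen \emph{et al.} \cite{chen} model the movement of vehicles by a Markov chain and argue that mobility accelerates HFL on heterogeneous data. Their experiments indicate that it also reduces the need for cloud aggregation. Their analysis compares two upper bounds, and it replaces the random traffic by a deterministic recursion in which the number of vehicles does not appear. The underlying question remains: \emph{given a mobility model and a fleet size, how fast do the vehicles actually reach agreement, and can a better protocol make them faster?}

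This question is older than HFL. For gossip with independent rounds, the answer is given by the spectral gap of the mean averaging matrix \cite{boyd}. Sarwate and Dimakis \cite{sarwate} used this to treat agents whose positions are redrawn independently in every slot, and left time-correlated mobility open. With correlated positions, the values held by the vehicles depend on where the vehicles are, and hence on whom they will meet next. The mean matrix does not see this dependence. For identical stationary vehicles, it is the same at every speed.

Two obstacles to fast agreement are evident. A vehicle must forget where it started, which takes the relaxation time $\trel$ of its chain. It must also meet someone, which takes a contact time $\tcon$. We show that there is no third obstacle and that the two costs add. Our contributions are as follows.

\begin{itemize}
\item The averaging time is $\Theta(T)$, where $T=\trel+\tcon$, for every chain, every placement of servers and every fleet size (Theorem~\ref{th:law}). The constants are universal. The initial values may be chosen by an adversary who sees all positions.

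\item Plain averaging is exactly optimal among all causal protocols that conserve the sum at each server, including nonlinear and adaptive ones (Theorem~\ref{th:opt}). Polynomial acceleration, which gives a square-root gain on static graphs, therefore gives none here, however slowly the vehicles move.

\item The unmodified HFL algorithm has a nonconvex guarantee in which the time $\tau_e$ between cloud aggregations is replaced by $\min\{\tau_e,T\}$ (Theorem~\ref{th:hfl}). For reversible mobility, $T$ also determines the optimal round complexity of cloud-free strongly convex learning by fixed-coefficient methods (Theorem~\ref{th:rounds}).

\item With hidden states and general contact rules, averaging still proceeds at rate $\Omega(1/T)$ if the chain is reversible or if aggregation is paused periodically. Otherwise $\trel$ must in general be replaced by $\trel^2$, and this exponent is sharp (Theorem~\ref{th:memory}).
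\end{itemize}

Section~\ref{s:rel} reviews earlier work, and Section~\ref{s:model} sets up the model. Section~\ref{s:conv} states the theorems, Section~\ref{s:ex} evaluates $T$ on specific road networks, and Section~\ref{s:end} concludes. The longer proofs are in the appendices.

\section{Related Work}\label{s:rel}

Feng \emph{et al.} \cite{feng} study HFL in which users who change cells are lost to the aggregation. Chen \emph{et al.} \cite{chen} keep these users, and we adopt their algorithm and their Markov model. The analysis of mobility-assisted decentralized learning in \cite{dfl} rests on a connectivity window. The general theory of decentralized stochastic gradient descent (SGD) in \cite{kolo} takes a consensus rate as an assumption. Our main task is to derive such a rate from the mobility model, together with a matching lower bound.

Averaging among random walkers is known as the moving neighborhood model \cite{skufca,porfiri}, for which synchronization criteria were obtained under fast switching. The closest general bound that we know is due to Metelev \emph{et al.} \cite{metelev} and covers arbitrary Markov sequences of graphs. For $M\le N$ vehicles spread uniformly over $N$ cells, it is the mixing time of the whole network \emph{multiplied} by $(N/M)^2$, up to logarithms. The bound of Clementi, Silvestri and Trevisan \cite{cst} for the different task of flooding has a similar product form. To our knowledge, the averaging time has not previously been determined for general chains and fleet sizes.

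Chebyshev acceleration underlies the optimal methods for static networks \cite{scaman}. It is known to fail on specially constructed graph sequences \cite{kovalev}, even slowly changing ones \cite{metelev}. Those lower bounds cover a wider class of algorithms than our fixed-coefficient class, but concern one worst-case network. Ours hold for each given mobility model. Theorem~\ref{th:opt} is close in spirit to the censoring inequality of Peres and Winkler \cite{pw}.

We use several classical ideas: exchanging the futures of two Markov paths when they meet \cite{km}, reverse martingales of exchangeable variables, and sampling bounds for the cut norm \cite{alon,rv}. Once the averaging time is known, our upper bounds for learning follow the usual arguments for local SGD \cite{kolo} and for accelerated gradient tracking \cite{nedic,ye}.

\section{HFL in Vehicular Networks}\label{s:model}

There are $N\ge1$ edge servers and $M\ge2$ vehicles of equal weight. Vehicle $m$ has a loss $f_m:\R^d\to\R$, and the goal is to minimize $F=\frac1M\sum_mf_m$. We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive universal constants. The symbol $\asymp$ means equality up to such constants.

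\subsection{Training Procedure}

We study the algorithm Mob-HierFAVG of \cite{chen}. All vehicles start from the same model $w^{(0)}$. Round $t=1,2,\dots$ has three steps.

\textbf{1) Local update:} Each vehicle takes $\tau_l$ SGD steps with learning rate $\eta$, and moves.

\textbf{2) Edge aggregation:} The vehicles now served by the same server form a \emph{cluster}, and each receives the average model of its cluster. A vehicle without coverage is a cluster by itself.

\textbf{3) Cloud aggregation:} If $\tau_e$ divides $t$, every model is replaced by the global average. We allow $\tau_e=\infty$.

An \emph{array} $x=(x_1,\dots,x_M)$ has one vector per vehicle, and $\bar x$ is its mean. Edge aggregation multiplies an array by a doubly stochastic orthogonal projection $W_t$. Put
\[
\Phi_{t,s}=W_t\cdots W_{s+1},\qquad \Phi_t=\Phi_{t,0},\qquad P=I-\tfrac1M\mathbf 1\mathbf 1^{\top},\qquad D(x)=\frac1M\sum_m\E|x_m-\bar x|^2,
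\]
with $\Phi_{t,t}=I$. The matrix $P$ commutes with every $W_t$.

\subsection{Data Distribution}

The losses may depend in any way on the initial positions of all vehicles. This includes the i.i.d., edge non-i.i.d.\ and local non-i.i.d.\ cases of \cite{chen}. In Theorem~\ref{th:hfl} they may even change between rounds as a function of the past, provided that their average remains $F$.

\subsection{Mobility Model}

Let $Q$ be an irreducible aperiodic transition matrix on a finite set $S$, with stationary law $\pi$ and smallest stationary probability $\pi_{\min}$. Of the states, $N$ are \emph{cells}, each with its own server. Any other states have no coverage; they can also model independent upload failures. The positions $X_1(t),\dots,X_M(t)$ are independent stationary chains with matrix $Q$, and $X(t)$ is the vector of positions. Let $\cF_t$ contain everything that happens before the move to $X(t+1)$. The moves do not react to the computation, that is, $X$ is Markov with respect to $(\cF_t)$.

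Let $\Pi$ denote expectation under $\pi$, and let $\rho_t$ be the operator norm of $Q^t-\Pi$ on $L^2(\pi)$. A vehicle has a \emph{contact} when its cluster has at least two members. Let $p_t$ be the probability that a given vehicle has no contact in rounds $1,\dots,t$.

\begin{defi}
The relaxation time, the contact time and their sum are
\[
\trel=\min\{t\ge1:\rho_t\le\tfrac12\},\qquad \tcon=\min\{t\ge1:p_t\le\tfrac12\},\qquad T=\trel+\tcon .
\]
\end{defi}

We have $\rho_{s+t}\le\rho_s\rho_t$, and $\rho_t=\rho_1^t$ if $Q$ is reversible. Since $Q$ preserves the constants and their orthogonal complement, any number of independent copies of the chain have the same $\rho_t$ as one copy.

We relabel the vehicles by an independent uniform permutation at time $0$. This changes no symmetric quantity. It makes the trajectories, and all other variables attached to the vehicles, jointly exchangeable. All arrays below follow this convention and are square integrable.

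\section{Convergence Analysis}\label{s:conv}

\subsection{The Averaging Time}

During training, the arrays to be averaged depend on the positions. We therefore need a contraction estimate that allows such dependence and can be iterated. The worst-case ratio of mean squares is unsuitable, since an input may vanish outside a single extremely rare configuration. For an $\cF_t$-measurable array we use instead
\[
\nn{x}{t}=\big\lVert\,\E[\,|x_1|^2\mid X(t)]\,\big\rVert_{L^2}^{1/2}.
\]
The inequalities of Minkowski and Jensen, exchangeability and the Markov property give the following facts.
\begin{itemize}
\item[(N1)] This is a norm, it is monotone in the lengths $|x_m|$, and $(\E|x_1|^2)^{1/2}\le\nn xt\le(\E|x_1|^4)^{1/4}$.
\item[(N2)] The constant array with entries $(\frac1M\sum_m|x_m|^2)^{1/2}$ has norm at most $\nn xt$. Hence $\nn{Px}t\le2\nn xt$.
\item[(N3)] $\nn x{t+1}\le\nn xt$.
\end{itemize}

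\begin{defi}
Let $\chi(t)$ be the supremum of $\nn{P\Phi_tx}{t}/\nn{Px}{0}$ over all $\cF_0$-measurable arrays, of any dimension and with any auxiliary randomness. The averaging time is $\tavg=\min\{t:\chi(t)\le\frac12\}$.
\end{defi}

By stationarity, $\chi(s+t)\le\chi(s)\chi(t)$.

\begin{theorem}\label{th:law}
For every $Q$, every set of cells and every $M\ge2$,
\begin{equation}\label{eq:law}
\tfrac15(\trel+\tcon)\le\tavg\le C(\trel+\tcon),\qquad\text{and}\qquad \chi(t)\le2^{-\lfloor t/\tavg\rfloor}.
\end{equation}
In terms of mean-square disagreement, the following hold.
\begin{itemize}
\item[(a)] Every $\cF_0$-measurable input with $|x_m|\le1$ satisfies $D(\Phi_tx)\le Ce^{-ct/T}$ for all $t$.
\item[(b)] If $Q$ is reversible and $T\ge6$, some nonzero input with bounded, centered, i.i.d.\ real entries satisfies $D(\Phi_tx)\ge2^{-2-6t/T}D(x)$ for all $t$.
\end{itemize}
\end{theorem}
\begin{proof}
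See Appendix~\ref{a:law}.
\end{proof}

Neither $\trel$ nor $\tcon$ refers to the averaging process. Both describe the experience of a single vehicle. Some lower bound on $T$ is needed in (b), since a single cell reaches exact agreement in one round.

\subsection{Optimality of Plain Averaging}

Vehicles in one cell have statistically identical futures. The next lemma turns this into the identity on which Theorems~\ref{th:law} and~\ref{th:opt} rest: averaging is a conditional expectation.

\begin{lemma}\label{l:rb}
For every $\cF_t$-measurable array $y$,
\[
\E[\,y\mid W_ty,X(t),X(t+1),\dots]=W_ty .
\]
\end{lemma}
\begin{proof}
Condition on $X(t)$. The later positions are then independent of $y$ and can be dropped. A permutation $\sigma$ that preserves every cluster fixes $X(t)$, because the members of a cluster have the same state. By exchangeability, $\sigma y$ has the same conditional law as $y$. Also $W_t\sigma y=W_ty$. Hence $\E[y\mid W_ty,X(t)]=\E[\sigma y\mid W_ty,X(t)]$. The average of $\sigma y$ over all such $\sigma$ is $W_ty$.
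\end{proof}

A \emph{conservative protocol} is any sequence of $\cF_t$-measurable arrays $y(t)$ with $W_ty(t)=W_ty(t-1)$. Each cluster may thus split its sum among its members in any way. The split may use negative weights, identities, the matrix $Q$ and the entire past of the network.

\begin{theorem}\label{th:opt}
For every conservative protocol with $y(0)=x$, every $t$ and every convex function $\Psi\ge0$,
\[
\E[\Psi(y(t))\mid X(t)]\ge\E[\Psi(\Phi_tx)\mid X(t)].
\]
In particular, $D(y(t))\ge D(\Phi_tx)$ and $\nn{Py(t)}t\ge\nn{P\Phi_tx}t$.
\end{theorem}
\begin{proof}
Let $z_s=\Phi_{t,s}y(s)$, so that $z_0=\Phi_tx$ and $z_t=y(t)$. For $1\le s\le t$, Lemma~\ref{l:rb} gives
\[
\E[z_s\mid W_sy(s),X(s),X(s+1),\dots]=\Phi_{t,s}W_sy(s)=z_{s-1}.
\]
Apply Jensen's inequality, condition on $X(t)$, and chain the $t$ resulting inequalities.
\end{proof}

The theorem also applies to methods in which the vehicles store earlier iterates.

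\begin{defi}
In a \emph{fixed-coefficient method}, all vehicles run the same program on finitely many vector registers. Between rounds they may form any number of linear combinations of registers, with scalar coefficients fixed in advance. In a learning problem they may also evaluate $\nabla f_m$ at any register. In each round a prescribed set of registers is replaced by its cluster averages. Registers start at zero, except for the input $x_m$ of an averaging problem. The program may depend on $Q$, $M$ and the horizon.
\end{defi}

This class contains heavy-ball and Chebyshev gossip, all polynomial filters, local gradient descent, and gradient tracking with or without acceleration.

\begin{coro}\label{c:lin}
Let a fixed-coefficient averaging method output $y$ after $t$ rounds. There is a scalar $\alpha$, equal to $1$ if the method reproduces constant inputs, such that $\bar y=\alpha\bar x$ and $D(y)\ge\alpha^2D(\Phi_tx)$ for every input $x$.
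\end{coro}
\begin{proof}
Let $y(s)$ be the output that would result if all aggregations after round $s$ were omitted. Then $y(t)=y$, and $y(0)=\alpha x$ for a fixed scalar $\alpha$. The arrays $y(s-1)$ and $y(s)$ are the same linear combination of the registers just before and just after aggregation $s$. They therefore have the same cluster sums, and Theorem~\ref{th:opt} applies.
\end{proof}

\subsection{Convergence of Learning}

\begin{assu}\label{as}
Each $f_m$ is $\beta$-smooth, and $|\nabla f_m(w)-\nabla F(w)|\le\delta$ for all $w$. Given the past, the stochastic gradients are independent across vehicles and unbiased, with variance at most $\sigma^2$. Finally, $F(w^{(0)})-\inf F\le\Gamma$.
\end{assu}

\begin{theorem}\label{th:hfl}
Let $H=\min\{\tau_e,T\}$, and let $\bar w^{(\tau)}$ be the mean model after $\tau$ local steps. Under Assumption~\ref{as}, if $\eta\le c/(\beta\tau_lH)$, then $R$ rounds of Mob-HierFAVG satisfy
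\begin{equation}\label{eq:hfl}
\frac1{R\tau_l}\sum_{\tau<R\tau_l}\E|\nabla F(\bar w^{(\tau)})|^2\le\frac{2\Gamma}{\eta\tau_lR}+\frac{\eta\beta\sigma^2}{M}+C\eta^2\beta^2\big(\tau_l^2H^2\delta^2+\tau_lH\sigma^2\big).
\end{equation}
For the best such $\eta$, the right side is at most
\begin{equation}\label{eq:tuned}
C\left[\sqrt{\frac{\beta\Gamma\sigma^2}{M\tau_lR}}+\left(\frac{\beta\Gamma\,(\delta H+\sigma\sqrt{H/\tau_l})}{R}\right)^{2/3}+\frac{\beta\Gamma H}{R}\right].
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{a:hfl}.
\end{proof}

This is the standard guarantee for local SGD with a global average every $H$ rounds \cite{kolo}. In this sense mobility is worth one free cloud aggregation every $T$ rounds. The bound is uniform over data placements. It does not credit the further gain from the mixing of fixed datasets, which \cite{chen} calls data fusion, and we do not claim that its middle term is sharp for such data.

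For a two-sided statement, consider $\mu$-strongly convex, $\beta$-smooth losses whose minimizers lie in the unit ball, with exact gradients and no cloud. Let $\kappa=\beta/\mu$ and $w^*=\arg\min F$. Let $R^*(\varepsilon)$ be the least number of rounds in which some fixed-coefficient method attains $\frac1M\sum_m\E|w_m-w^*|^2\le\varepsilon$ on all such problems.

\begin{theorem}\label{th:rounds}
For every $Q$, $M$ and $0<\varepsilon\le1$,
\[
R^*(\varepsilon)\le C\,T\sqrt\kappa\,\log(2\kappa)\log(2\kappa/\varepsilon).
\]
If $Q$ is reversible, $T\ge6$ and $\varepsilon\le(\pi_{\min}/64)^2$, then $R^*(\varepsilon)\ge\frac T{12}\log_2(1/\varepsilon)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:rounds}.
\end{proof}

\subsection{Mobility with Hidden States}

Real vehicles have headings and destinations, so two vehicles in one cell need not have the same state. In this subsection only, the clusters of round $t$ may be drawn from \emph{any} distribution that depends only on $X(t)$ and commutes with relabeling. This covers discretized random waypoint and Manhattan models, as well as pairwise gossip within a radio range. The times $\trel$ and $\tcon$ are defined as before and assumed finite. Lemma~\ref{l:rb} may now fail.

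Call $n$ an \emph{averaging period} if
\begin{equation}\label{eq:period}
\E\lVert P\Phi_t\rVert_F^2\le(M-1)\,(0.93)^{\lfloor t/n\rfloor}\qquad\text{for all }t .
\end{equation}
By Markov's inequality, $O(n\log(M/\varepsilon))$ rounds then reduce the disagreement of all inputs by a factor $\varepsilon$, with probability at least $1-\varepsilon$. The \emph{paced} protocol alternates $4\trel$ rounds without aggregation, in which $W_t$ is replaced by $I$, and $\tcon$ rounds with aggregation.

\begin{theorem}\label{th:memory}
In this general model the following hold.
\begin{itemize}
\item[(a)] The paced protocol has averaging period $4\trel+\tcon$.
\item[(b)] If $Q$ is reversible, plain averaging has period $C\trel+\tcon$.
\item[(c)] For every $Q$, plain averaging has period $C\trel^2+\tcon$.
\item[(d)] For each $N\ge4$ there is a model on a ring of $N$ cells with $\trel\le CN$ and $\tcon=1$ in which every averaging period of plain averaging is at least $cN^2$.
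\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{a:memory}.
\end{proof}

In (d), vehicles keep their heading for about $N$ rounds. Constant averaging with oncoming traffic makes the values diffuse, whereas pausing lets the vehicles carry them around the ring. By Theorem~\ref{th:opt}, this cannot happen in the model of Section~\ref{s:model}. Applying that theorem to i.i.d.\ signs shows that plain averaging there also has period $4\trel+\tcon$. This gives small constants, at the price of the prefactor $M-1$ in \eqref{eq:period}.

\section{Results for Specific Road Networks}\label{s:ex}

We return to the model of Section~\ref{s:model}, and give closed-form evaluations in place of simulations. Call $Q$ \emph{transitive} if its automorphisms act transitively on $S$.

\begin{prop}\label{p:trans}
If $Q$ is transitive and every state is a cell, then $T\asymp\trel+\Lambda/M$, where $\Lambda=\sum_{k\ge0}\lVert Q^k-\Pi\rVert_F^2$.
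\end{prop}
\begin{proof}
Let $r_k=\sum_{a'}Q^k(a,a')^2$. It does not depend on $a$, and $Nr_k-1=\lVert Q^k-\Pi\rVert_F^2$. Let $Z_j$ count the rounds among $1,\dots,t$ in which vehicles $1$ and $j$ meet. Given the path of vehicle $1$, the $Z_j$ are independent with mean $t/N$, so they are uncorrelated. Moreover,
\[
\operatorname{Var}Z_j=\frac1N\sum_{s,s'=1}^t\Big(r_{|s-s'|}-\frac1N\Big)\le\frac{2t\Lambda}{N^2}.
\]
Chebyshev's inequality gives $p_t\le2\Lambda/((M-1)t)$, so $\tcon\le1+4\Lambda/(M-1)$.

Conversely, $\rho_T\le\frac12$ implies $\sum_{k\ge T}\lVert Q^k-\Pi\rVert_F^2\le\Lambda/4$, and hence $\sum_{k<T}r_k\ge3\Lambda/(4N)$. Two vehicles meet $2T/N$ times on average in $2T$ rounds. By the Markov property at their first meeting, the probability that they meet within $T$ rounds is at most $8T/(3\Lambda)$. A union bound gives $\frac12\le8(M-1)T/(3\Lambda)$.
\end{proof}

For the ring of \cite{chen} with sojourn probability $p_s\in[\frac12,1)$, the proposition gives $T\asymp N^2/(1-p_s)$ for every $M\ge2$. In the range of Theorem~\ref{th:rounds}, the optimal number of rounds is therefore inversely proportional to the rate $1-p_s$ of cell crossings. This is a two-sided form of the claim that faster vehicles learn faster.

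To allow high speeds, let each vehicle make a Poisson number of simple random walk steps per round, with mean $v$, on a connected vertex-transitive graph. Let $0=\nu_1<\nu_2\le\dots\le\nu_N$ be the eigenvalues of the normalized Laplacian. Then $Q$ has eigenvalues $e^{-v\nu_j}$, and Proposition~\ref{p:trans} gives
\[
T\asymp1+\frac NM+\frac1v\Big(\frac1{\nu_2}+\frac1M\sum_{j\ge2}\frac1{\nu_j}\Big).
\]
The gain is linear in the speed until $T$ reaches the floor $1+N/M$. Table~\ref{tab} lists three cases.

\begin{table}[h]
\centering
\caption{Averaging time for $N$ cells, $M$ vehicles and speed $v$}\label{tab}
\begin{tabular}{ll}
\toprule
Road network & Order of $\tavg$\\
\midrule
Ring & $1+N/M+N^2/v$\\
Square grid (torus) & $1+N/M+(N/v)\,(1+M^{-1}\log N)$\\
Transitive expander & $(1+N/M)(1+1/v)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{s:end}

Under Markov mobility between edge servers, the time to reach agreement is of the order of the relaxation time plus the contact time, and no conservative protocol improves on plain averaging. The same quantity bounds the effective cloud period of HFL. For reversible mobility it also determines the cost of learning without a cloud by fixed-coefficient methods.

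The results assume independent, identically distributed, stationary vehicles of equal weight. The constant $C$ in \eqref{eq:law} is large and has not been optimized. The lower bounds do not cover servers that retain information between rounds, or protocols that forward individually labeled data. The optimal joint dependence on $T$ and $\kappa$ in Theorem~\ref{th:rounds} remains open.

\appendices

\section{Proof of Theorem \ref{th:law}}\label{a:law}

The upper bound has three ingredients. If little energy is lost, then vehicles that meet must have started with nearly equal values. A constant fraction of the vehicles can be matched along contacts. After $O(\trel)$ rounds, such pairs behave like uniformly random pairs, even for an adversarial input. We first prove one lemma for each ingredient.

\begin{lemma}\label{l:mart}
Let $x(t)=\Phi_tx$, $e_t=\E|x_1(t)|^2$ and $U_m=\max_{0\le r\le t}|x_m(r)-x_m(0)|$. Then
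\begin{align}
\E[x(t)\mid X(t)]&=\E[x(0)\mid X(t)],\label{eq:mean}\\
\lVert U_1\rVert_{L^2}&\le3\sqrt{e_0-e_t},\label{eq:doob}\\
\nn{x(t+s)}{t+s}^2&\le\min\big\{\nn{x(t)}t^2,\ e_t+\rho_s\nn{x(t)}t^2\big\}.\label{eq:flat}
\end{align}
\end{lemma}
\begin{proof}
The $\sigma$-fields $\mathcal G_t=\sigma(x(t),X(t),X(t+1),\dots)$ decrease with $t$. Lemma~\ref{l:rb} with $y=x(t-1)$ gives $\E[x(t-1)\mid\mathcal G_t]=x(t)$. Thus $x(t)$ is a reverse martingale, and \eqref{eq:mean} follows. Doob's inequality gives
\[
\big\lVert\max_{r\le t}|x_1(r)-x_1(t)|\big\rVert_{L^2}\le2\lVert x_1(0)-x_1(t)\rVert_{L^2}=2\sqrt{e_0-e_t},
\]
which implies \eqref{eq:doob}. Finally, let $g(X(t))=\E[|x_1(t)|^2\mid X(t)]$. By Jensen's inequality and the Markov property,
\[
\E[|x_1(t+s)|^2\mid X(t+s)]\le\E[g(X(t))\mid X(t+s)].
\]
The $L^2$ norm of the right side is at most $\lVert g\rVert_{L^2}$, and also at most $e_t+\rho_s\lVert g\rVert_{L^2}$.
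\end{proof}

In particular $\chi(t)\le1$. With submultiplicativity, this gives the last inequality in \eqref{eq:law}.

\begin{lemma}\label{l:match}
Fix $s$ and let $\gamma_m=(X_m(s),\dots,X_m(s+\tcon))$. There is a symmetric function $b$ of two paths, vanishing unless they occupy a common cell at a common time, such that $b_{12}=b(\gamma_1,\gamma_2)$ satisfies
\[
0\le b_{12}\le M-1,\qquad\E[b_{12}\mid\gamma_1]\le1,\qquad\E b_{12}\ge\tfrac14 .
\]
\end{lemma}
\begin{proof}
Go through the rounds $s+1,\dots,s+\tcon$ in order. In each cluster, pair the vehicles that are still unmatched uniformly at random, leaving at most one over. Whenever a vehicle $i$ is left over in a cluster of size at least two, designate another member $j$ of that cluster. Vehicle $j$ is matched by then. Since $i$ and $j$ have the same state, they have the same conditional probability of having no further contact in the window.

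A vehicle that has a contact but is never matched is left over at its last contact. Summing over clusters and rounds, the expected number of such vehicles therefore equals the expected number of occasions on which a vehicle is designated at its own last contact. This happens at most once to each matched vehicle, and to no other vehicle. At least $M/2$ vehicles have a contact on average, so at least $M/4$ are matched on average.

Set $b(\gamma_1,\gamma_2)=(M-1)\Pr(1\text{ is matched to }2\mid\gamma_1,\gamma_2)$. By symmetry, $\E[b_{12}\mid\gamma_1]=\Pr(1\text{ is matched}\mid\gamma_1)$, and all the claims follow.
\end{proof}

The next lemma is a version of the cut-norm sampling bounds of \cite{alon,rv}.

\begin{lemma}\label{l:cut}
Let $Y_1,\dots,Y_M$ be i.i.d.\ with law $\pi$. For $h:S^2\to\R$, let $\lVert h\rVert_\square=\sup_{|\phi|,|\psi|\le1}\E[h(Y_1,Y_2)\phi(Y_1)\psi(Y_2)]$. Then
\[
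\E\max_{u,v\in[-1,1]^M}\sum_{i\ne j}h(Y_i,Y_j)u_iv_j\le M(M-1)\lVert h\rVert_\square+8M^{3/2}\lVert h\rVert_{L^2}.
\]
\end{lemma}
\begin{proof}
Let $\epsilon_i$ be independent uniform signs. For a bounded class of functions $g$, symmetrization and the contraction principle \cite{lt} give
\begin{equation}\label{eq:sym}
\E\sup_g\sum_{i\in A}|g(Y_i)|\le|A|\sup_g\E|g(Y_1)|+2\,\E\sup_g\sum_{i\in A}\epsilon_ig(Y_i).
\end{equation}
For a partition $(A,B)$ of the indices, let $Z_{A}=\max_v\sum_{i\in A}|\sum_{j\in B}h(Y_i,Y_j)v_j|$. Put $g_\phi(a')=\sum_a\pi(a)\phi(a)h(a,a')$. Apply \eqref{eq:sym} conditionally on $(Y_j)_{j\in B}$ to obtain
\[
\E Z_A\le|A|\,\E\sup_{|\phi|\le1}\sum_{j\in B}|g_\phi(Y_j)|+2\,\E\sum_{j\in B}\Big|\sum_{i\in A}\epsilon_ih(Y_i,Y_j)\Big|.
\]
The last term is at most $2|B|\sqrt{|A|}\,\lVert h\rVert_{L^2}$. By \eqref{eq:sym} again, the first expectation on the right is at most
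\[
|B|\lVert h\rVert_\square+2\,\E\sum_a\pi(a)\Big|\sum_{j\in B}\epsilon_jh(a,Y_j)\Big|\le|B|\lVert h\rVert_\square+2\sqrt{|B|}\,\lVert h\rVert_{L^2}.
\]
Hence $\E Z_A\le|A||B|\lVert h\rVert_\square+2M^{3/2}\lVert h\rVert_{L^2}$. For a uniformly random partition, a given pair $(i,j)$ with $i\neq j$ lies in $A\times B$ with probability $\frac14$. The maximum in the lemma is therefore at most four times the average of $Z_A$ over partitions.
\end{proof}

\subsection{Upper Bound}

Let $Px=x$ and $\nn x0=1$. Let $K$ be the conditional expectation of the Gram matrix $(\langle x_i,x_j\rangle)_{ij}$ given $X(0)$. Given $X(0)$, the input is independent of the later moves. Hence $\nn{\Phi_tx}t$ depends on $x$ only through $K$. We may therefore replace $x$ by a real array that is conditionally centered Gaussian with covariance $K$. This preserves exchangeability and $\sum_mx_m=0$, and gives $\E x_1^4=3$ and $e_0\le1$.

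Put $s=14\trel$ and $t=s+\tcon$. We claim that
\begin{equation}\label{eq:claim}
e_t\le1-2^{-20}.
\end{equation}
Since $e_t\le e_0$, we may assume $e_0\ge\frac12$. Define
\[
\Delta_{ij}=1-\cos\big((x_i-x_j)/\sqrt8\big).
\]
We estimate $\E[b_{12}\Delta_{12}]$ from both sides, with $b$ from Lemma~\ref{l:match}.

\emph{Estimate from above.} If $b_{12}>0$, then $x_1(r)=x_2(r)$ for some $r\le t$, so $\Delta_{12}\le(U_1+U_2)/\sqrt8$. Let $G=\frac1{M-1}\sum_{j\ne1}b(\gamma_1,\gamma_j)$. Lemma~\ref{l:match} gives $\E b_{12}^2\le M-1$. The paths are independent, so
\[
\E G^2\le\frac{\E b_{12}^2}{M-1}+\E\big[\E[b_{12}\mid\gamma_1]^2\big]\le2 .
\]
By exchangeability, $\E[b_{12}U_2]=\E[b_{12}U_1]=\E[GU_1]$. The Cauchy--Schwarz inequality and \eqref{eq:doob} now give
\begin{equation}\label{eq:above}
\E[b_{12}\Delta_{12}]\le3\sqrt{e_0-e_t}.
\end{equation}

\emph{Estimate from below.} We have $\E(x_1-x_2)^2=2e_0M/(M-1)\ge1$ and $\E(x_1-x_2)^4\le48$. Since $1-\cos u\ge u^2/2-u^4/24$, it follows that $\E\Delta_{12}\ge\frac1{16}-\frac1{32}=\frac1{32}$.

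Let $k(a,a')=\E[b_{12}\mid X_1(s)=a,X_2(s)=a']$ and $h=(Q^s\otimes Q^s)k-\E b_{12}$. Since $\lVert k\rVert_{L^2}^2\le M-1$, we have $\lVert h\rVert_{L^2}\le\rho_s\sqrt{M-1}$.

Next take $|\phi|,|\psi|\le1$, and let $\phi'=Q^{*s}\phi$ and $\psi'=Q^{*s}\psi$. Here $Q^*$ is the adjoint in $L^2(\pi)$, which is again a transition matrix. With $Y_1,Y_2$ as in Lemma~\ref{l:cut},
\begin{align*}
\E[h(Y_1,Y_2)\phi(Y_1)\psi(Y_2)]&=\E\big[k(Y_1,Y_2)\big(\phi'(Y_1)\psi'(Y_2)-\Pi\phi\,\Pi\psi\big)\big]\\
&\le\E\big[k(Y_1,Y_2)\big(|\phi'(Y_1)-\Pi\phi|+|\psi'(Y_2)-\Pi\psi|\big)\big]\le2\rho_s,
\end{align*}
because $k\ge0$ and both of its marginals are at most $1$. So $\lVert h\rVert_\square\le2\rho_s$.

By the addition formula for the cosine, $\Delta_{ij}$ is a sum of three terms $u_iv_j$ with $u,v\in[-1,1]^M$. Lemma~\ref{l:cut} is uniform in $u$ and $v$, so it applies however $x$ depends on $X(0)$. Averaging over all ordered pairs by exchangeability, we obtain
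\[
\big|\E[h(X_1(0),X_2(0))\Delta_{12}]\big|\le3\Big(2+8\sqrt{\tfrac M{M-1}}\Big)\rho_s\le42\cdot2^{-14}<\tfrac1{256}.
\]
The Markov property gives $\E[b_{12}\mid\cF_0]=\E b_{12}+h(X_1(0),X_2(0))$. Therefore
\[
\E[b_{12}\Delta_{12}]\ge\tfrac14\cdot\tfrac1{32}-\tfrac1{256}=\tfrac1{256}.
\]
Together with \eqref{eq:above}, this yields $e_0-e_t\ge768^{-2}>2^{-20}$, which proves \eqref{eq:claim}.

Now run $21\trel$ further rounds. By \eqref{eq:flat}, the squared norm is then at most $1-2^{-20}+2^{-21}$. Hence $\chi(35T)^2\le1-2^{-21}$, and submultiplicativity gives $\tavg\le CT$. Statement (a) follows from (N1) and (N2).

\subsection{Lower Bounds}

First let the $x_m$ be i.i.d.\ uniform signs, independent of $X$. Then $D(x)=\nn{Px}0^2=1-\frac1M$ and $D(\Phi_tx)=\frac1M\E\lVert P\Phi_t\rVert_F^2$. If vehicle $j$ has had no contact, column $j$ of $P\Phi_t$ has squared norm $1-\frac1M$. Thus
\begin{equation}\label{eq:lowp}
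D(\Phi_tx)\ge p_tD(x).
\end{equation}
In particular $\chi(t)^2\ge p_t$, so $\tcon\le\tavg$.

Next let $x_m=\phi(X_m(0))$ with $\Pi\phi=0$, and put $\phi'=Q^{*t}\phi$. By \eqref{eq:mean},
\begin{equation}\label{eq:lowr}
\E[P\Phi_tx\mid X(t)]=P\big(\phi'(X_m(t))\big)_{m}.
\end{equation}
Conditioning the first entry on $X_1(t)$ gives $\nn{P\Phi_tx}t\ge(1-\frac1M)\lVert\phi'\rVert_{L^4}$. On the other hand, $\nn{Px}0\le2(1-\frac1M)\lVert\phi\rVert_{L^4}$. Centering a function at most doubles its norm, so $Q^{*t}-\Pi$ has norm at most $4\chi(t)$ on $L^4(\pi)$. Its norm on $L^1(\pi)$ is at most $2$. The Riesz--Thorin theorem gives
\[
\rho_t\le2^{1/3}(4\chi(t))^{2/3}.
\]
At $t=4\tavg$ this is at most $\frac12$. Hence $\trel\le4\tavg$ and $T\le5\tavg$.

It remains to prove (b). Let $Q$ be reversible and $T\ge6$. Suppose first that $\trel\ge T/2$, and let $\phi$ be a centered eigenfunction whose eigenvalue has modulus $\rho_1$. Then \eqref{eq:lowr} gives $D(\Phi_tx)\ge\rho_1^{2t}D(x)$. Since $\rho_1^{\trel-1}>\frac12$ and $\trel-1\ge T/3$, we have $\rho_1^{2t}\ge2^{-6t/T}$.

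Suppose instead that $\tcon\ge T/2$. The transition operator of $X$, restricted to the configurations in which vehicle $1$ has no contact, is self-adjoint. Hence $p_{r+1}=\int\lambda^r\,d\nu(\lambda)$ for a positive measure $\nu$ of mass at most $1$. Put $j=\tcon-2\ge T/6$, so that $p_{j+1}>\frac12$. For $t\ge1$ choose an even $\ell$ with $t/j\le\ell\le t/j+2$. By Jensen's inequality,
\[
p_t\ge p_{\ell j+1}=\int|\lambda|^{\ell j}d\nu\ge p_{j+1}^{\,\ell}\ge2^{-2-6t/T}.
\]
Now \eqref{eq:lowp} completes the proof.\hfill$\square$

\section{Proof of Theorem \ref{th:hfl}}\label{a:hfl}

Let $w^{(\tau)}$ be the array of models after $\tau$ local steps and any aggregation due at that time. Put $r(\tau)=\lfloor\tau/\tau_l\rfloor$ and $u_\tau=\nn{Pw^{(\tau)}}{r(\tau)}$. Write the stochastic gradient of vehicle $m$ as $\nabla F(\bar w^{(\tau)})+g_m^{(\tau)}+\xi_m^{(\tau)}$, where $\xi_m^{(\tau)}$ is the sampling noise and
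\[
|g_m^{(\tau)}|\le\delta+\beta|w_m^{(\tau)}-\bar w^{(\tau)}|.
\]
By (N1) and (N2), $\nn{Pg^{(\tau)}}{r(\tau)}\le2(\delta+\beta u_\tau)$ and $\nn{P\xi^{(\tau)}}{r(\tau)}\le2\sigma$. Unrolling the algorithm gives
\[
Pw^{(\tau)}=-\eta\sum_{\tau'}\Phi_{r(\tau),r(\tau')}P\big(g^{(\tau')}+\xi^{(\tau')}\big),
\]
where $\tau'<\tau$ runs over the steps since the last cloud aggregation, or since the start. Each lag $r(\tau)-r(\tau')$ is less than $\tau_e$ and occurs at most $\tau_l$ times. By Theorem~\ref{th:law},
\[
L:=\tau_l\sum_{0\le k<\tau_e}\chi(k)\le\tau_l\min\{\tau_e,2\tavg\}\le C\tau_lH .
\]
For the terms in $g$ we use the triangle inequality. The terms in $\xi$ are orthogonal given the trajectories. The squared norm of their sum is therefore at most the sum of their squared norms. Since $\chi\le1$,
\[
u_\tau\le2\eta L\big(\delta+\beta\max_{\tau'<\tau}u_{\tau'}\big)+2\eta\sigma\sqrt L .
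\]
Choose $c$ so that $4\eta\beta L\le1$. Induction on $\tau$ then gives $u_\tau\le4\eta(L\delta+\sigma\sqrt L)$.

The mean of the exact local gradients differs from $\nabla F(\bar w^{(\tau)})$ by at most $\beta u_\tau$ in $L^2$. Smoothness and $\eta\beta\le1$ give
\[
\E F(\bar w^{(\tau+1)})\le\E F(\bar w^{(\tau)})-\frac\eta2\E|\nabla F(\bar w^{(\tau)})|^2+\frac\eta2\beta^2u_\tau^2+\frac{\beta\eta^2\sigma^2}{2M}.
\]
Summing over $\tau$ proves \eqref{eq:hfl}. To obtain \eqref{eq:tuned}, take
\[
\eta\tau_l=\min\left\{\frac c{\beta H},\ \sqrt{\frac{\Gamma M\tau_l}{\beta\sigma^2R}},\ \Big(\frac{\Gamma}{\beta^2(\delta H+\sigma\sqrt{H/\tau_l})^2R}\Big)^{1/3}\right\}.
\]
\hfill$\square$

\section{Proof of Theorem \ref{th:rounds}}\label{a:rounds}

\emph{Lower bound.} It suffices to use one coordinate. Let $\xi$ be the input of Theorem~\ref{th:law}(b), scaled so that the essential supremum of $|\xi_1|$ is $1$. Both inputs constructed in Appendix~\ref{a:law} then have $\E\xi_1^2\ge\pi_{\min}$. Put $x_m=(1+\xi_m)/2$ and $f_m(w)=\frac\mu2(w-x_m)^2$. Then $w^*=\bar x$, $\E\bar x^2\ge\frac14$ and $\pi_{\min}/8\le D(x)\le\frac14$.

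A gradient evaluation is now a linear combination of a register and $x_m$, so Corollary~\ref{c:lin} applies. After $t$ rounds the error is at least
\[
\alpha^2D(\Phi_tx)+(1-\alpha)^2\E\bar x^2\ge\tfrac12D(\Phi_tx)\ge\frac{\pi_{\min}}{64}\,2^{-6t/T}.
\]
If this is at most $\varepsilon\le(\pi_{\min}/64)^2$, then $2^{-6t/T}\le\sqrt\varepsilon$, as claimed.

\emph{Upper bound.} Normalize $\beta=1$. Nesterov's method maps $z=(w,\hat w)$ to $z^+$ by
\[
y=\frac{\sqrt\kappa\,w+\hat w}{\sqrt\kappa+1},\qquad w^+=y-\nabla F(y),\qquad\hat w^+=\hat w+\frac{y-\hat w}{\sqrt\kappa}-\sqrt\kappa\,\nabla F(y).
\]
Write this as $z^+=\mathsf Az-\mathsf B\nabla F(\mathsf Cz)$, with linear maps of norm $O(\sqrt\kappa)$ and $\lVert\mathsf C\rVert\le1$. Let
\[
V(z)^2=F(w)-F(w^*)+\frac1{2\kappa}|\hat w-w^*|^2 .
\]
It is known that $V(z^+)^2\le(1-\kappa^{-1/2})V(z)^2$ for all $z$ \cite[Ch.~4]{ast}. Hence $V(z^+)\le(1-q)V(z)$ with $q=1/(2\sqrt\kappa)$. Smoothness makes $V$ $1$-Lipschitz, and strong convexity gives $|z-(w^*,w^*)|\le\sqrt{2\kappa}\,V(z)$.

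Vehicle $m$ starts with $z_m=0$ and $s_m=\nabla f_m(0)$. One stage lasts $j\tavg$ rounds, with product of averaging matrices $\Phi$, and computes
\[
z'=\Phi(\mathsf Az-\mathsf Bs),\qquad s'_m=(\Phi s)_m+\nabla f_m(\mathsf Cz'_m)-\nabla f_m(\mathsf Cz_m).
\]
This is a fixed-coefficient method, and it maintains $\bar s=\frac1M\sum_m\nabla f_m(\mathsf Cz_m)$.

Let $e,u,v$ be the norms $\nn\cdot t$ of the constant array $V(\bar z)$, of $Pz$ and of $Ps$ at the start of a stage. Let $e',u',v'$ be the corresponding norms at its end, and put $\theta=2^{-j}$. By Theorem~\ref{th:law} and (N1)--(N3), for a suitable $B=C\sqrt\kappa\ge1$,
\[
e'\le(1-q)e+Bu,\qquad u'\le\theta B(u+v),\qquad v'\le\theta v+B(e+e'+u+u').
\]
These imply $v'\le2Be+3B^2u+2\theta B^2v$. Choose $j=O(\log(2\kappa))$ so that $\theta\le q/(104B^3)$. Substitution shows that
\[
\mathcal E=e+12Bu+\frac q{4B}v\qquad\text{satisfies}\qquad\mathcal E'\le(1-q/2)\,\mathcal E .
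\]
Initially $|s_m|\le1$ and $|w^*|\le\kappa$, so $\mathcal E\le3\kappa$. The root-mean-square error is at most $u+\sqrt{2\kappa}\,e\le\sqrt{2\kappa}\,\mathcal E$. Hence $O(\sqrt\kappa\log(2\kappa/\varepsilon))$ stages suffice.\hfill$\square$

\section{Proof of Theorem \ref{th:memory}}\label{a:memory}

Let $\mathcal H$ be the space of maps $K:S^M\to\R^{M\times M}$ with $K=PKP$ and $K(\sigma\xi)=\sigma K(\xi)\sigma^\top$ for every permutation $\sigma$. Give it the Hilbert norm $\lVert K\rVert^2=\E\lVert K(X(0))\rVert_F^2$. The mean $\E K$ commutes with all permutations, so it is a multiple of $P$. Define
\[
(\mathcal QK)(\xi)=\E[K(X(0))\mid X(1)=\xi],\qquad(\mathcal WK)(\xi)=\E[W_1K(\xi)W_1\mid X(1)=\xi],\qquad\mathcal A=\mathcal W\mathcal Q .
\]
These operators are contractions of $\mathcal H$, and $\lVert\mathcal Q^sK-\E K\rVert\le\rho_s\lVert K-\E K\rVert$. At each $\xi$, the operator $\mathcal W$ is an average of orthogonal projections. Therefore
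\begin{equation}\label{eq:diss}
\lVert K-\mathcal WK\rVert^2\le\lVert K\rVert^2-\lVert\mathcal WK\rVert^2 .
\end{equation}
By the Markov property, $(\mathcal A^tP)(\xi)=\E[\Phi_tP\Phi_t^\top\mid X(t)=\xi]$. Hence
\[
\E\lVert P\Phi_t\rVert_F^2=\langle\mathcal A^tP,P\rangle\le(M-1)\lVert\mathcal A^t\rVert .
\]
For the paced protocol the same holds with $\mathcal A$ replaced by $\mathcal Q$ in the silent rounds. It thus suffices to show that the operator of one period has norm at most $0.93$.

At the first contact of vehicle $j$, the squared norm of column $j$ of $\Phi_t$ drops to at most $\frac12$, and it never increases. So $\E\lVert P\Phi_{\tcon}\rVert_F^2\le\frac34M-1\le\frac34\lVert P\rVert^2$. The matrix $(\mathcal A^{\tcon}P)(\xi)$ is symmetric with eigenvalues in $[0,1]$, so its squared Frobenius norm is at most its trace. This gives $\lVert\mathcal A^{\tcon}P\rVert^2\le\frac34\lVert P\rVert^2$. Splitting $K$ into $\E K$ and $K-\E K$, we conclude that
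\begin{equation}\label{eq:key}
\lVert K\rVert\le1\ \text{ and }\ \lVert K-\E K\rVert\le\tfrac1{16}\quad\Longrightarrow\quad\lVert\mathcal A^{\tcon}K\rVert\le\tfrac{\sqrt3}2+\tfrac1{16}<0.93 .
\end{equation}
In (a)--(c), let $\lVert K\rVert=1$ and $K_r=\mathcal A^rK$.

\emph{(a)} Apply \eqref{eq:key} to $\mathcal Q^{4\trel}K$.

\emph{(b)} Reversibility gives $1-\rho_1^2\ge1-4^{-1/\trel}\ge3/(4\trel)$. Also
\[
\lVert K_r\rVert^2-\lVert K_{r+1}\rVert^2\ge\lVert K_r\rVert^2-\lVert\mathcal QK_r\rVert^2\ge(1-\rho_1^2)\lVert K_r-\E K_r\rVert^2 .
\]
The left sides sum to at most $1$. So \eqref{eq:key} applies to $K_r$ for some $r<342\trel$.

\emph{(c)} Let $s=5\trel$ and $d_r=\lVert K_r-\mathcal QK_{r-1}\rVert$. By \eqref{eq:diss}, $\sum_rd_r^2\le1$. Among the first $1024s$ blocks of $s$ rounds, one has $\sum d_r^2\le1/(1024s)$, and hence $\sum d_r\le\frac1{32}$. If this block ends at round $r$, then $\lVert K_r-\mathcal Q^sK_{r-s}\rVert\le\frac1{32}$. Since $\rho_s\le\frac1{32}$, the map $K_r$ is within $\frac1{16}$ of a constant, and so within $\frac1{16}$ of its mean. Thus \eqref{eq:key} applies for some $r\le1024s^2$.

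\emph{(d)} The state is a cell $a\in\mathbb Z_N$ together with a velocity $v\in\{-1,0,1\}$. In each round the velocity is redrawn uniformly with probability $1/N$, and then $a$ increases by $v$. Vehicles in the same cell form a cluster. The stationary law is uniform, and $\tcon=1$ for large $M$.

To bound $\trel$, consider $2N$ rounds in which redraws occur exactly at rounds $i$ and $i+j$, with outcomes $1$ and $0$, where $1\le i,j\le N$. Each pair $(i,j)$ has probability at least $e^{-2}/(9N^2)$. For fixed $i$, the final cell runs through $\mathbb Z_N$ as $j$ varies. Hence $Q^{2N}$ reaches each state $(a,0)$ from every state with probability at least $e^{-2}/(9N)$. By Doeblin's coupling, $Q^t-\Pi$ has norm at most $2(1-e^{-2}/9)^{\lfloor t/(2N)\rfloor}$ on $L^\infty$. Its norm on $L^1(\pi)$ is at most $2$, so interpolation gives $\trel\le CN$.

Now fix $N$, let $M\to\infty$, and put
\[
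\lambda=\frac{1+2\cos(2\pi/N)}3,\qquad t=\Big\lfloor\frac{\log M}{4\log(1/\lambda)}\Big\rfloor .
\]
Give each vehicle that starts in cell $a$ the value $\cos(2\pi a/N)$. By Hoeffding's inequality, with probability tending to one, every state holds $M/(3N)+O(M^{2/3})$ vehicles at all times up to $t$. A vehicle in state $(a,v)$ has just come from cell $a-v$. On this event, each round therefore replaces the value of cell $a$ by a convex combination of the values of $a-1$, $a$ and $a+1$, with weights $\frac13+O_N(M^{-1/3})$. After $t$ rounds cell $a$ holds
\[
\lambda^t\cos(2\pi a/N)+O_N(tM^{-1/3}).
\]
Since $\lambda^t\ge M^{-1/4}$, the error term is negligible, and $\E\lVert P\Phi_t\rVert_F^2\ge M^{-1/2}/8$ for large $M$. Comparing with \eqref{eq:period} gives $t/n\le C\log M$. Hence $n\ge c/\log(1/\lambda)$, which is of order $N^2$.\hfill$\square$

\end{document}
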